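# The generalized Mallows model for matchings by coin tossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Irurozki, Calvo and Lozano on the Generalized Mallows Model under the Hamming distance expresses its partition function and marginal probabilities through elementary symmetric polynomials. We prove both formulas in a few lines, for all real dispersion parameters and without generating functions or derivatives. The idea is to read the weight of a matching as the probability of an event about independent coins. Their two expectation formulas follow by substitution. For nonnegative parameters, the same identity gives an exact sampler that takes linear time per matching after quadratic preprocessing. If moreover at most one parameter is zero, it shows that the linear assignment estimator of the central matching is strongly consistent, and hence asymptotically unbiased.

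*Keywords:* Generalized Mallows Model; Hamming distance; learning; matching; partition function; sampling

## 1. Introduction

The Mallows Model (MM) [10] gives a permutation a probability that depends exponentially on its distance to a central permutation. The Generalized Mallows Model (GMM) [6] has one dispersion parameter for each term of that distance. When permutations stand for matchings, the natural distance is Hamming's. Its terms are dependent even under the uniform distribution, so the partition function does not split into one factor per item.

Irurozki, Calvo and Lozano [8] overcame this difficulty. Their main result is a formula for the partition function [8, Equation (3.4)], together with its extension to marginal probabilities [8, Theorem 3]. They derive it from a multivariate Taylor expansion of a probability generating function. The partition function for equal parameters was known earlier [6]. That case also appears as a count of permutations with coloured fixed points [4] and as a permanent [5].

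In this paper we prove the general result from one observation. Suppose that each item $j$ is *released* independently with probability $e^{-\theta_j}$. The weight of a permutation is then the probability that all the items it moves are released. The partition function is therefore the expected number of permutations of the released items:

$$\psi(\boldsymbol\theta)=E[K!],\qquad K=\text{the number of released items}.$$

The marginals come from the same count, restricted to the permutations of interest. The coins require $\theta_j\ge0$, but we write the argument so that it holds for all real parameters.

Attaching a random subset to an exponential model is the idea of Fortuin and Kasteleyn [7] and of Edwards and Sokal [3]. Auxiliary variables are used for other Mallows models in [11]. Shuffling a random subset, whose law depends only on its size, is the "symmetric noise" of [2]. The underlying count is the classical one of rook theory [9], as we explain at the end of Section 3.2.

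Section 2 fixes the notation. Section 3 proves the main result and deduces the expectations [8, Theorems 1 and 2]. Sections 4 and 5, which the main result does not need, apply the same identity to sampling and to the estimation of the central matching [8, Theorem 4]. Section 6 concludes. No result of [8] is used in the proofs.

## 2. Permutations: Definitions and notation

Let $N=\{1,\dots,n\}$ and let $e$ be the identity permutation. The set of *unfixed points* of a permutation $\sigma$ is

$$D(\sigma)=\{j\in N:\sigma(j)\ne j\}.$$

We write $H_j(\sigma)=1$ if $j\in D(\sigma)$, and $H_j(\sigma)=0$ otherwise. The Hamming distance is $d(\sigma,\pi)=|D(\sigma\pi^{-1})|$. The permutations that fix every item of $A$ form the set $\operatorname{fix}(A)$, and those that fix no item of $B$ form the set $\operatorname{unfix}(B)$.

For $R\subseteq N$, the permutations with $D(\sigma)\subseteq R$ are the permutations of $R$, extended by the identity outside $R$. There are $|R|!$ of them.

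As in [8], $g(r,b)$ is the number of permutations of $r$ items in which $b$ prescribed items are all unfixed. Only this definition enters the proofs. To tabulate $g$, one can use $g(r,0)=r!$ and $g(r,b)=g(r,b-1)-g(r-1,b-1)$ for $1\le b\le r$. The subtracted term counts the permutations that fix the last prescribed item and none of the other prescribed items.

Given $\boldsymbol\theta\in\mathbb R^n$, put $q_j=e^{-\theta_j}$ and $T_j=e^{\theta_j}-1$. The elementary symmetric polynomials in the variables $T_j$ with $j\in C$ are

$$\gamma_k(C)=\sum_{S\subseteq C,\ |S|=k}\ \prod_{j\in S}T_j .$$

In [8], $\gamma_k(N)$ is written $\gamma_k$ and $\gamma_k(N\setminus(A\cup B))$ is written $\bar\gamma_k^{AB}$. Empty products equal 1.

## 3. The generalized Mallows model

The GMM with central matching $\sigma_0$ and dispersion parameters $\boldsymbol\theta$ is the distribution

$$p(\sigma)=\frac{w(\sigma\sigma_0^{-1})}{\psi(\boldsymbol\theta)},\qquad w(\sigma)=\exp\Big(-\sum_{j}\theta_jH_j(\sigma)\Big)=\prod_{j\in D(\sigma)}q_j,\qquad \psi(\boldsymbol\theta)=\sum_\sigma w(\sigma).$$

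The MM is the case of equal parameters. Until Section 5 we take $\sigma_0=e$. For another centre, every statement applies to $\sigma\sigma_0^{-1}$.

For $R\subseteq U\subseteq N$, define

$$\mu_U(R)=\prod_{j\in R}q_j\prod_{j\in U\setminus R}(1-q_j)=\exp\Big(-\sum_{j\in U}\theta_j\Big)\prod_{j\in U\setminus R}T_j. \tag{3.1}$$

The second equality holds because $1-q_j=q_jT_j$. For nonnegative parameters, $\mu_U(R)$ is the probability that the released items of $U$ are exactly those of $R$.

If $D(\sigma)\subseteq U$, then

$$w(\sigma)=\sum_{R:\ D(\sigma)\subseteq R\subseteq U}\mu_U(R). \tag{3.2}$$

Indeed, on the right each $j\in D(\sigma)$ contributes the factor $q_j$, and each other $j\in U$ contributes the factor $q_j+(1-q_j)=1$. This is valid for every real $\boldsymbol\theta$, and it is the only tool we need.

### 3.1. Partition function

**Theorem 1** ([8, Equation (3.4)]). *For every $\boldsymbol\theta\in\mathbb R^n$,*

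$$\psi(\boldsymbol\theta)=\sum_{R\subseteq N}\mu_N(R)\,|R|!=\exp\Big(-\sum_{j}\theta_j\Big)\sum_{k=0}^n(n-k)!\,\gamma_k(N).$$

**Proof.** Sum (3.2) over all $\sigma$, with $U=N$. Each set $R$ occurs once for each of its $|R|!$ permutations, which gives the first equality. For the second, insert (3.1) and group the sets by $k=|N\setminus R|$. □

### 3.2. Marginal and conditional probabilities

**Theorem 2** ([8, Theorem 3]). *Let $\boldsymbol\theta\in\mathbb R^n$, and let $A,B\subseteq N$ be disjoint sets of sizes $a$ and $b$. Then*

$$p\big(\operatorname{fix}(A)\cap\operatorname{unfix}(B)\big)=\frac{\exp\big(-\sum_{j\notin A}\theta_j\big)\sum_{k=0}^{n-a-b}g(n-a-k,b)\,\gamma_k\big(N\setminus(A\cup B)\big)}{\exp\big(-\sum_{j}\theta_j\big)\sum_{k=0}^n(n-k)!\,\gamma_k(N)}.$$

**Proof.** Sum (3.2) over $\sigma\in\operatorname{fix}(A)\cap\operatorname{unfix}(B)$, with $U=N\setminus A$. A set $R\subseteq U$ occurs once for each permutation of $R$ that moves every item of $B$. There are $g(|R|,b)$ of these if $B\subseteq R$, and none otherwise. The total weight of the event is thus

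$$\sum_{R:\ B\subseteq R\subseteq U}\mu_U(R)\,g(|R|,b).$$

Here $U\setminus R$ runs over the subsets of $N\setminus(A\cup B)$. Inserting (3.1) and grouping by $k=|U\setminus R|$ gives the numerator. The denominator is $\psi(\boldsymbol\theta)$, by Theorem 1. □

This completes the proof of the main result. The conditional probabilities of [8, Corollary 1] are quotients of two such marginals, whenever the conditioning event is nonempty.

**Comparison with earlier proofs.** The only earlier proof we know for unequal parameters is that of [8]. It rewrites $\psi$ as a moment generating function and passes to a probability generating function. It then expands that function in a multivariate Taylor series, evaluates the mixed partial derivatives by counting, and substitutes back. The marginals are treated in a supplement, which we have not consulted; the main text describes that proof as an adaptation of the same reasoning. Here a single summation of (3.2) replaces all of these steps.

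For equal parameters, the shortest proof we know is [4, Lemma 4.1]. It reduces by polynomiality to integer values of $e^\theta$ and then counts coloured fixed points. The proof above needs neither the reduction nor the colours, and it covers unequal parameters and the marginals.

We claim no novelty for (3.2) as an algebraic identity. Dividing it by $\prod_{j\in U}q_j$ gives the expansion of $\prod(1+T_j)$ over the fixed points of $\sigma$ in $U$, a weighted form of the classical count in [9]. Our contribution is to prove Theorems 1 and 2 from this identity alone, normalized so that for nonnegative parameters it just expresses the independence of the coins. Sections 4 and 5 rest on that reading.

### 3.3. Expected values

No differentiation is needed for the expectations.

**Corollary 1** ([8, Theorems 1 and 2]). *For every $\boldsymbol\theta\in\mathbb R^n$ and $i\in N$,*

$$E_{\boldsymbol\theta}[H_i]=1-\frac{e^{\theta_i}\sum_{k=1}^{n}(n-k)!\,\gamma_{k-1}(N\setminus\{i\})}{\sum_{k=0}^n(n-k)!\,\gamma_k(N)}. \tag{3.3}$$

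*For the MM with parameter $\theta\in\mathbb R$, put $s_r=\sum_{k=0}^r(e^\theta-1)^k/k!$. Then*

$$\psi(\theta)=n!\,e^{-n\theta}s_n,\qquad E_\theta[d]=n-e^\theta\,\frac{s_{n-1}}{s_n}.$$

**Proof.** Since $E_{\boldsymbol\theta}[H_i]=1-p(\operatorname{fix}(\{i\}))$, Equation (3.3) is Theorem 2 with $A=\{i\}$ and $B=\varnothing$. For equal parameters we have $\gamma_k(C)=\binom{|C|}{k}(e^\theta-1)^k$, so the upper and lower sums in (3.3) equal $(n-1)!\,s_{n-1}$ and $n!\,s_n$. Theorem 1 now gives $\psi(\theta)$, and summing (3.3) over $i$ gives $E_\theta[d]$. □

## 4. Sampling

For nonnegative parameters, the model is a uniform shuffle of a random set of items.

**Corollary 2.** *Suppose that $\theta_j\ge0$ for all $j$. Draw $R\subseteq N$ with probability*

$$\nu(R)=\frac{\mu_N(R)\,|R|!}{\psi(\boldsymbol\theta)},$$

*and then draw a permutation $\sigma$ of $R$ uniformly at random. Then $\sigma$ follows the GMM centred at $e$.*

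**Proof.** The numbers $\nu(R)$ are nonnegative, and they sum to 1 by Theorem 1. The probability of obtaining $\sigma$ is $\sum_{R\supseteq D(\sigma)}\nu(R)/|R|!$, which equals $w(\sigma)/\psi(\boldsymbol\theta)$ by (3.2). □

The set $R$ can be drawn one item at a time, as is standard for conditional Bernoulli distributions [1]. First compute the table

$$h_n(r)=r!\quad(0\le r\le n),\qquad h_{j-1}(r)=(1-q_j)h_j(r)+q_jh_j(r+1)\quad(0\le r<j\le n).$$

Its entries are positive, since $0<q_j\le1$. Each matching is then generated in two stages.

1. Start with $R=\varnothing$. For $j=1,\dots,n$, add $j$ to $R$ with probability $q_jh_j(r+1)/h_{j-1}(r)$, where $r$ is the current size of $R$.
2. Shuffle $R$ uniformly and leave the other items fixed.

In the first stage, $j$ is skipped with probability $(1-q_j)h_j(r)/h_{j-1}(r)$. The probability of ending with a given set $R$ therefore telescopes to $\mu_N(R)\,|R|!/h_0(0)$. This distribution is proportional to $\nu$, so it equals $\nu$.

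The sampler is thus exact. Counting arithmetic operations and random draws at unit cost, it takes $O(n^2)$ time once and $O(n)$ time per matching. The Chain sampler of [8] takes $O(n^2)$ time per matching, but also allows negative parameters.

## 5. Learning

Let $\sigma_1,\sigma_2,\dots$ be independent draws from the GMM with centre $\sigma_0$. The frequency matrix of the first $m$ draws is $F_{i,j}=|\{s\le m:\sigma_s(i)=j\}|$. The linear assignment estimator $\sigma^m_{\rm LAP}$ is a permutation $\pi$ that maximizes

$$\sum_iF_{i,\pi(i)}=mn-\sum_{s=1}^md(\sigma_s,\pi), \tag{5.1}$$

with ties broken by any rule.

Theorem 4 of [8] asserts that this estimator is asymptotically unbiased, and its statement places no explicit condition on $\boldsymbol\theta$. Some condition is necessary, as we show after the proof.

**Theorem 3.** *Suppose that $\theta_j\ge0$ for all $j$ and that at most one $\theta_j$ is zero. Then, almost surely, $\sigma^m_{\rm LAP}=\sigma_0$ for all sufficiently large $m$. In particular, $E[f(\sigma^m_{\rm LAP})]\to f(\sigma_0)$ for every real function $f$ on permutations, so the estimator is asymptotically unbiased.*

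**Proof.** Composing the sample and $\pi$ on the right with $\sigma_0^{-1}$ leaves (5.1) unchanged, so we may assume that $\sigma_0=e$. Let $M_{i,j}=p(\sigma(i)=j)$.

Generate $\sigma$ as in Corollary 2 and condition on $R$. If $i\in R$, then $\sigma(i)$ is uniform on $R$, so no value is more likely than $i$. If $i\notin R$, then $\sigma(i)=i$. Averaging over $R$ gives, for $j\neq i$,

$$M_{i,i}-M_{i,j}\ \ge\ \sum_{R\not\ni i}\nu(R)\ \ge\ \nu(N\setminus\{i\})\ \ge\ 0 .$$

By (3.1), the last inequality is strict when $\theta_i>0$.

A permutation $\pi\ne e$ moves at least two items, so it moves some $i$ with $\theta_i>0$. Hence $\sum_iM_{i,\pi(i)}<\sum_iM_{i,i}$. By the strong law of large numbers, $F/m\to M$ almost surely, so these finitely many strict inequalities eventually hold with $F$ in place of $M$. From then on, $e$ is the only maximizer of (5.1). The last claim follows by bounded convergence. □

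**The hypothesis on the parameters.** Among nonnegative parameters, the hypothesis cannot be weakened. We have $H_k(\sigma\sigma_0^{-1})=0$ exactly when $\sigma^{-1}(k)=\sigma_0^{-1}(k)$. So if $\theta_i=\theta_j=0$ with $i\ne j$, the centres $\sigma_0$ and $(i\ j)\sigma_0$ define the same distribution, and no estimator can be asymptotically unbiased for both.

With negative parameters the conclusion can also fail. If $n=2$ and $\theta_1+\theta_2<0$, the matching other than $\sigma_0$ has probability greater than $1/2$, and the estimator converges to it.

## 6. Conclusions

For all real parameters, the partition function and the marginals of the GMM under the Hamming distance follow from summing the single identity (3.2), and the expectations are special cases. For nonnegative parameters, that identity describes the model as a uniform shuffle of a random subset. This description gives an exact sampler and, when at most one parameter is zero, the strong consistency of the linear assignment estimator.
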